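\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sop}{\mathcal{S}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\indic}[1]{\mathbb{I}\{#1\}}
\newcommand{\err}{\mathrm{err}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{The Optimal Backup Length\\ for Off-Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fitted temporal difference methods solve a sequence of regression problems, each labelled by the solution of the previous one. Longer backups make the sequence shorter. We determine how short it can be off-policy. Up to logarithmic factors, the worst-case number of rounds is $1+D/(1-\gamma)$, where $D$ is the squared Hellinger distance between the transitions of the target and behavior policies. A two-table form of Q($\lambda$) with off-policy corrections attains this number in both policy evaluation and control. It uses no behavior probabilities, applies at every distance, and amplifies regression errors only polynomially. The matching lower bound allows arbitrary labels and weights, known behavior probabilities, and many regressions in parallel. We also show that the convergence radius of the original Q(1) is $D\asymp 1-\gamma$. For stochastic policies this can be quadratically larger than the known radius.
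\end{abstract}

\section{Introduction}

On-policy, a value function can be learned by a single regression on Monte Carlo returns. Off-policy, fitted Q-iteration~\cite{ernst} needs about $H=1/(1-\gamma)$ regressions in sequence, because each one moves information back by one step. Multi-step methods aim to cover the range in between. The closer the behavior policy $\mu$ is to the target policy $\pi$, the longer their backups should be, and the less often they should have to bootstrap.

Harutyunyan et al.~\cite{hql} showed that long backups are possible without importance weights, if each reward is corrected using the current Q-function. They proved convergence in policy evaluation when $\lambda\epsilon<(1-\gamma)/\gamma$, where $\epsilon=\max_x\|\pi(\cdot|x)-\mu(\cdot|x)\|_1$, and in control when $\lambda<(1-\gamma)/(2\gamma)$. They interpreted this as an inherent limit on the backup length at each distance, and asked for an algorithm that is safe far from the target and keeps full returns near it. Retrace($\lambda$)~\cite{retrace} is such an algorithm. It needs the behavior probabilities, and its backups have length about $1/\epsilon$.

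These results describe particular operators. They do not say which limit belongs to the problem itself, or whether corrections to the rewards can reach it. We answer both questions. Let $D$ be the largest squared Hellinger distance, up to a factor of two, between the next-state distributions of the target and the behavior. We always have $D\le\epsilon$. For nearby stochastic policies $D$ can be of order $\epsilon^2$, and in noisy systems it can be small even if the two policies never take the same action. We prove three results.
\begin{enumerate}
\item If the bootstrap values and the corrections are kept in separate tables, corrected returns support backups of length $\Omega(1/D)$. Evaluation and control then take $\tilde O(1+DH)$ regressions.
\item No regression-based learner does better by more than logarithmic factors. This holds for every pair of action distributions, on problems that are statistically easy.
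\item With $\lambda=1$ the algorithm of~\cite{hql} converges, in evaluation and control, when $DH$ is below a constant. It can diverge when $DH$ is above another constant.
\end{enumerate}

After the background, we define the operator, give the algorithm, and state the theorems. Section~\ref{sec:analysis} contains the proofs. Two examples follow, and we end with a comparison to earlier work.

\section{Preliminaries}

Let $(\X,\A,\gamma,P,r)$ be a finite Markov decision process (MDP) with $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$. Rewards lie in $[0,1-\gamma]$, so values lie in $[0,1]$. For a state function $V$, a Q-function $Q$ and a policy $\nu$, write
\[
(PV)(x,a)=\sum_y P(y|x,a)V(y),\qquad (\nu Q)(x)=\sum_a\nu(a|x)Q(x,a).
\]
We set $P^\nu Q=P(\nu Q)$ and $P_\nu V=\nu(PV)$. Thus $P_\nu(\cdot|x)$ is the law of the next state under $\nu$. The supremum norm is $\|\cdot\|$.

We treat evaluation and control together. Each state has a known, nonempty, compact set $\Pi(x)$ of action distributions. Define
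\[
(\M Q)(x)=\max_{\pi\in\Pi(x)}\sum_a\pi(a)Q(x,a).
\]
The goal is the solution $Q^\Pi$ of $Q=r+\gamma P\M Q$. Singletons give $Q^\pi$, the full simplex gives $Q^*$, and other sets give control within a trust region.

The \emph{triangular discrimination} between distributions $p$ and $q$ is
\[
\Delta(p,q)=\sum_y\frac{(p(y)-q(y))^2}{p(y)+q(y)} .
\]
It is an $f$-divergence, so it is jointly convex and does not increase under a Markov kernel. With $\mathrm{Hel}^2=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$, it satisfies~\cite{topsoe}
\[
\mathrm{Hel}^2\le\Delta\le2\,\mathrm{Hel}^2,\qquad \tfrac12\|p-q\|_1^2\le\Delta\le\|p-q\|_1 .
\]
The behavior policy $\mu$ is fixed. Throughout, $D$ is any number such that
\begin{equation}\label{eq:D}
\Delta\big(P_\pi(\cdot|x),P_\mu(\cdot|x)\big)\le D\qquad\text{for all }x\in\X,\ \pi\in\Pi(x).
\end{equation}
One may always take $D=\max_x\max_{\pi\in\Pi(x)}\Delta(\pi,\mu(\cdot|x))$.

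Trajectories start from a fixed distribution of $x_0$. We measure an estimate by
\[
\err(Q)=\Big(\E\max_a\big(Q(x_0,a)-Q^\Pi(x_0,a)\big)^2\Big)^{1/2}.
\]
Let $d^\nu$ be the normalized discounted state-action occupancy of $\nu$. The concentrability coefficient is $C=\max_\nu\|d^\nu/d^\mu\|$.

\section{Two-Table Return Operators}

In the corrected $\lambda$-return of~\cite{hql}, one Q-function has two roles. It supplies the value at which the return bootstraps, and it corrects the rewards on the way. We give the first role to a table $U$ and the second to a table $Q$. Along a trajectory of $\mu$, let
\begin{equation}\label{eq:label}
Y=r_0+\sum_{t\ge1}(\lambda\gamma)^t\big[r_t+\M Q(x_t)-Q(x_t,a_t)\big]
+(1-\lambda)\gamma\sum_{t\ge1}(\lambda\gamma)^{t-1}\M U(x_t).
\end{equation}
No behavior probability appears, and $|Y|\le1+\|U\|+2H\|Q\|$. The mean of $Y$ given $(x_0,a_0)$ is
\begin{equation}\label{eq:R}
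\R(U,Q)=(I-\lambda\gamma P^\mu)^{-1}\big[r+(1-\lambda)\gamma P\M U+\lambda\gamma P(\M Q-\mu Q)\big].
\end{equation}
Taking $U=Q$ gives $Q+(I-\lambda\gamma P^\mu)^{-1}(r+\gamma P\M Q-Q)$, which is the operator of Q$^\pi$($\lambda$) or Q$^*$($\lambda$). For $\lambda=1$ the table $U$ plays no part.

Let $\Sop U$ be the unique solution of
\begin{equation}\label{eq:S}
\Sop U=r+(1-\lambda)\gamma P\M U+\lambda\gamma P\M(\Sop U).
\end{equation}
Then $\R(U,\Sop U)=\Sop U$ and $\Sop Q^\Pi=Q^\Pi$. In evaluation, $\Sop$ is the \emph{on-policy} $\lambda$-operator of the target~\cite{ioffe}. In control, it is the multi-step optimality operator of Efroni et al.~\cite{efroni}. Our plan is to compute $\Sop U$ from off-policy data by iterating the corrections while $U$ is held fixed.

\section{Algorithm}

Algorithm~\ref{alg} uses the parameters
\begin{equation}\label{eq:param}
\lambda=\min\Big\{1,\frac{\max\{0,1-66D\}}{\sqrt\gamma}\Big\},\qquad m=\lceil\log_2(32H)\rceil .
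\end{equation}
We call one application of $\R$ a \emph{round}. In practice a round is a regression on the labels~\eqref{eq:label}, and $e$ denotes its error.

\begin{algorithm}
\caption{Two-table Q($\lambda$) with off-policy corrections}\label{alg}
\begin{algorithmic}
\STATE $U_0\gets0$
\FOR{$j=0,\dots,J-1$}
\STATE $Q_0\gets U_j$
\FOR{$i=0,\dots,m-1$}
\STATE $Q_{i+1}\gets\R(U_j,Q_i)+e_{j,i}$
\ENDFOR
\STATE $U_{j+1}\gets Q_m$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Define the backup length $\ell$ and the number $L$ of backups per horizon by
\[
\ell=\frac1{1-\lambda\sqrt\gamma},\qquad L=\frac{1-\lambda\sqrt\gamma}{1-\sqrt\gamma}.
\]
Since $1-\sqrt\gamma\ge(1-\gamma)/2$, the choice~\eqref{eq:param} gives
\begin{equation}\label{eq:facts}
\ell L\le2H,\qquad L\le\max\{1,132DH\},\qquad\text{and either }\lambda=0\text{ or }66D\ell\le1 .
\end{equation}

\begin{theorem}\label{thm:upper}
Run Algorithm~\ref{alg} for $K=mJ$ rounds.
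\begin{enumerate}
\item[(a)] If $\|e_{j,i}\|\le\zeta$ in every round, then $\|U_J-Q^\Pi\|\le e^{-J/(2L)}+20H\zeta$.
\item[(b)] If $C<\infty$ and $\E_{d^\mu}[e_{j,i}^2]\le\zeta^2$ in every round, then
\[
\err(U_J)\le21H\big(e^{-J/(2L)}+\zeta\sqrt{CKH}\big).
\]
\end{enumerate}
In particular, $O\big((1+DH)\log(2H)\log(1/\xi)\big)$ exact rounds give accuracy $\xi\le1/2$.
\end{theorem}

For the converse we need a class of algorithms that places no restriction on how returns are formed.

\begin{definition}\label{def:learner}
The data are $n$ independent trajectories of $\mu$. A \emph{fit} is an arbitrary function of the states that these trajectories occupy during $w$ consecutive time steps. Its output is a bit string of a length declared in advance.

A \emph{$(K,B,w)$-learner} is given $\mu$, $\Pi$, and all actions and rewards. It accesses the states through fits. In each of $K$ rounds it chooses any number of fits, and then receives their outputs. Its choices may be random and may depend arbitrarily on all it has seen. The outputs total at most $B$ bits. Finally it names a Q-function $\hat Q$.
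\end{definition}

Labels and weights are part of the choice of a fit. So any regression at one time step, together with its predictions on the data, is a fit with $w=1$. In the MDPs below time is part of the state, and a regression with separate parameters for each time is one round. The definition thus covers fitted versions of $n$-step returns, importance sampling, Tree-Backup, Retrace, Q($\lambda$), and any nonlinear or adaptive combination of them. With $w=2$ it also covers losses on pairs of successive states.

\begin{theorem}\label{thm:lower}
Let $\gamma\ge1/2$. Let $\mu$ be a distribution on $\A$ with $\mu_{\min}=\min_a\mu(a)>0$, and let $\Pi_0$ be a compact set of distributions with $\Delta_0=\max_{\pi\in\Pi_0}\Delta(\pi,\mu)>0$. For positive integers $n,B,w$, put
\[
s=\max\big\{w,\ \lceil40\log(100nH)/\Delta_0\rceil\big\}.
\]
There is a finite family of MDPs, with behavior $\mu$ and targets $\Pi_0$ at every state, such that the following hold.
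\begin{enumerate}
\item[(a)] If a $(K,B,w)$-learner achieves $\err(\hat Q)\le1/50$ with probability at least $1/2$ on every member, then
\[
K\ge\frac{H}{5s}-2 .
\]
\item[(b)] Every member has $C=O(H^4/\mu_{\min})$. There is a universal constant $c_0$ such that, if $n\ge q\log(2B)$ and $B\ge qn$ for $q=(H/\mu_{\min})^{c_0}$, then Algorithm~\ref{alg} can be run as a $(K,B,1)$-learner that meets the requirement in (a) with
\[
K=O\big((1+\Delta_0H)\log H\big).
\]
\end{enumerate}
\end{theorem}

Our last theorem concerns the unmodified algorithm with full returns.

\begin{theorem}\label{thm:radius}
Let $\lambda=1$ and $Q_{i+1}=\R(Q_i,Q_i)$.
\begin{enumerate}
\item[(a)] If $D\le(1-\gamma)/132$, then $\|Q_i-Q^\Pi\|\le8H\,2^{-i}\|Q_0-Q^\Pi\|$.
\item[(b)] For any two action distributions with $\Delta(\pi,\mu)>\frac52\cdot\frac{1-\gamma}{\gamma}$, there are an MDP and a $Q_0$ for which the iterates that evaluate $\pi$ from $\mu$ are unbounded.
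\end{enumerate}
\end{theorem}

\subsubsection{Discussion}
Take $n$ and $B$ polynomial and $w$ constant. Theorem~\ref{thm:lower} then shows, for every choice of $\mu$ and $\Pi_0$, that the number of rounds is $1+\Delta_0H$ up to logarithmic factors. Algorithm~\ref{alg} uses one regression per round and no probabilities. Hence neither parallel regressions nor knowledge of $\mu$ can save more than logarithmic factors in the worst case.

The restrictions in Definition~\ref{def:learner} are needed. Without a bound on $B$, a learner could read out all the data and plan in an estimated model. Without a bound on $w$, it could solve a joint problem over all time steps, such as the minimax problem of~\cite{antos}, inside one fit. The bound on $B$ is mild, since the sample size in (b) depends only on $\log B$.

With exact rounds, $D$ need not be known. Run one copy of the algorithm for each guess $2,1,\frac12,\dots$, stopping at the first guess below $1/(132H)$. Then spend one more round to select the copy with the least Bellman residual. Since
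\[
\|Q-Q^\Pi\|\le H\|r+\gamma P\M Q-Q\|\le2H\|Q-Q^\Pi\|,
\]
the selected copy is within a factor $2H$ of the best one. This gives the adaptivity requested in~\cite{hql} without behavior probabilities.

\section{Analysis}\label{sec:analysis}

A supremum-norm argument charges the corrections $\epsilon$ times the error at every step, or $\epsilon\ell$ in total. That is wasteful. After one round, the error is a value function of the behavior policy. Its one-step fluctuations are martingale increments, so their \emph{squares} have a bounded sum, and they cannot all be large. We first turn this observation into a contraction. We then derive the upper bounds, and finally prove the lower bounds.

\subsection{Contraction of the corrections}

Call a state function $W>0$ a \emph{weight} if $\gamma(PW^2)(x,a)\le W(x)^2$ for all $(x,a)$. Constants are weights; other weights are needed only for Theorem~\ref{thm:upper}(b). By Jensen's inequality,
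\begin{equation}\label{eq:jensen}
\gamma(PW)(x,a)\le\sqrt\gamma\,W(x).
\end{equation}
Put $\beta=\lambda\gamma$ and $G=(I-\beta P_\mu)^{-1}$. The operator $G$ is nonnegative, and \eqref{eq:jensen} gives $GW\le\ell W$. For Q-functions and state functions respectively, define
\[
\|Q\|_W=\max_{x,a}\frac{|Q(x,a)|}{W(x)},\qquad [u]=\max_x\frac{(G|u|)(x)}{W(x)} .
\]
The second norm measures how much of $|u|$ a trajectory of $\mu$ accumulates.

\begin{lemma}\label{lem:key}
Suppose that $\lambda=0$ or $66D\ell\le1$. Given a state function $u$, let $V=Gu$ and
\[
u'(x)=\beta\max_{\pi\in\Pi(x)}\big|(P_\pi V-P_\mu V)(x)\big| .
\]
Then $[u']\le\frac12[u]$.
\end{lemma}

\begin{proof}
The cases $\lambda=0$ and $u=0$ are trivial. Otherwise scale so that $[u]=1$, which gives $|V|\le W$. Define
\[
\bar V=\sqrt{2W^2-V^2},\qquad X=(V,\bar V)\in\mathbb R^2 .
\]
Then $W\le\bar V\le\sqrt2\,W$, and the Euclidean length of $X$ is $|X|=\sqrt2\,W$.

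Fix $x$ and $\pi\in\Pi(x)$. Let $p=P_\mu(\cdot|x)$, $q=P_\pi(\cdot|x)$ and $z(y)=\beta X(y)-X(x)$. Functions written without an argument are evaluated at $x$. Since $W$ is a weight and $\beta^2\le\gamma$, for both $\kappa=p$ and $\kappa=q$ we have
\begin{equation}\label{eq:sphere}
\E_\kappa|z|^2=\beta^2\E_\kappa|X(y)|^2-|X|^2-2\langle X,\E_\kappa z\rangle\le-2\langle X,\E_\kappa z\rangle .
\end{equation}
Put $\alpha=-\langle X,\E_pz\rangle$, which is nonnegative by~\eqref{eq:sphere}, and $\delta=\E_qz-\E_pz$. Cauchy--Schwarz, \eqref{eq:D} and~\eqref{eq:sphere} give
\[
|\delta|^2\le\Delta(p,q)\big(\E_p|z|^2+\E_q|z|^2\big)\le D\big(4\alpha+2|X|\,|\delta|\big).
\]
Solving this quadratic inequality and using $2\sqrt{D\alpha}\le10D\bar V+\alpha/(10\bar V)$, we get
\[
|\delta|\le2D|X|+2\sqrt{D\alpha}\le17DW+\frac{\alpha}{10\bar V}.
\]

Now $-\E_pz=\big(u,(I-\beta P_\mu)\bar V\big)$ and $|V|\le\bar V$. Therefore $\alpha/\bar V\le|u|+(I-\beta P_\mu)\bar V$. The first coordinate of $\delta$ is $\beta(P_\pi V-P_\mu V)(x)$, and our bound on $|\delta|$ does not depend on $\pi$. So at every state
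\[
u'\le17DW+\tfrac1{10}\big(|u|+(I-\beta P_\mu)\bar V\big).
\]
Apply $G$, under which the last term telescopes:
\[
Gu'\le17D\ell\,W+\tfrac1{10}(W+\bar V)\le\Big(\frac{17}{66}+\frac{1+\sqrt2}{10}\Big)W\le\tfrac12W .
\]
\qed
\end{proof}

\begin{lemma}\label{lem:stage}
Under the condition of Lemma~\ref{lem:key}, let $Q_0=U$ and $Q_{i+1}=\R(U,Q_i)+e_i$ with $\|e_i\|_W\le\zeta$. Then for $i\ge1$,
\[
\|Q_i-\Sop U\|_W\le4\ell\,2^{-i}\|U-\Sop U\|_W+5\ell\zeta .
\]
\end{lemma}

\begin{proof}
Write $S=\Sop U$ and $u_i=(\M Q_i-\mu Q_i)-(\M S-\mu S)$. We have $\R(U,S)=S$ and $(I-\beta P^\mu)^{-1}P=PG$. Hence~\eqref{eq:R} gives
\begin{equation}\label{eq:diff}
Q_{i+1}-S=\beta PGu_i+e_i .
\end{equation}
Since $\M Q-\mu Q=\max_\pi(\pi Q-\mu Q)$ at each state,
\[
|u_i|\le\max_{\pi}\big|\pi(Q_i-S)-\mu(Q_i-S)\big| .
\]
For $i=0$ this yields $[u_0]\le2\ell\|U-S\|_W$. Combined with~\eqref{eq:diff}, it yields $|u_{i+1}|\le u_i'+2\zeta W$. By Lemma~\ref{lem:key}, $[u_{i+1}]\le\frac12[u_i]+2\ell\zeta$, and so $[u_i]\le2^{-i}[u_0]+4\ell\zeta$. Finally, \eqref{eq:jensen} and~\eqref{eq:diff} give $\|Q_i-S\|_W\le[u_{i-1}]+\zeta$. As $\ell\ge1$, the claim follows.
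\qed
\end{proof}

\subsection{Convergence in policy evaluation and control}

\begin{proof}[of Theorem~\ref{thm:upper}]
First let $W$ be any weight, and suppose $\|e_{j,i}\|_W\le\zeta$ in every round. From~\eqref{eq:S} and~\eqref{eq:jensen},
\[
\|\Sop U-Q^\Pi\|_W\le\sqrt\gamma\,\big((1-\lambda)\|U-Q^\Pi\|_W+\lambda\|\Sop U-Q^\Pi\|_W\big).
\]
This rearranges to $\|\Sop U-Q^\Pi\|_W\le(1-1/L)\|U-Q^\Pi\|_W$.

Let $E_j=\|U_j-Q^\Pi\|_W$, so that $\|U_j-\Sop U_j\|_W\le2E_j$. By~\eqref{eq:facts} Lemma~\ref{lem:stage} applies, and the inner iterates of stage $j$ satisfy
\begin{equation}\label{eq:inner}
\|Q_i-Q^\Pi\|_W\le\big(1-1/L+8\ell\,2^{-i}\big)E_j+5\ell\zeta .
\end{equation}
Since $8\ell\,2^{-m}\le\ell/(4H)\le1/(2L)$, we get $E_{j+1}\le(1-\frac1{2L})E_j+5\ell\zeta$. Using $10\ell L\le20H$,
\begin{equation}\label{eq:outer}
E_j\le e^{-j/(2L)}\|Q^\Pi\|_W+20H\zeta .
\end{equation}
Part (a) is the case $W=1$.

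For part (b), let $\eta=e^{-J/(2L)}$ and $f=\sum_{j,i}e_{j,i}^2$. Define
\[
W(x)^2=\eta^2+\max_\nu\E_\nu\Big[\sum_{t\ge0}\gamma^tf(x_t,a_t)\,\Big|\,x_0=x\Big].
\]
The Bellman equation for the reward $f$ gives $W(x)^2\ge f(x,a)+\gamma(PW^2)(x,a)$. So $W$ is a weight, $\|e_{j,i}\|_W\le1$, and $\|Q^\Pi\|_W\le1/\eta$. Applying~\eqref{eq:outer} with error level $1$ gives $E_J\le21H$. One stationary policy attains the maximum at all states, so
\[
\E\,W(x_0)^2\le\eta^2+HC\,\E_{d^\mu}f\le\eta^2+CKH\zeta^2 .
\]
The claim follows from $\err(U_J)^2\le E_J^2\,\E\,W(x_0)^2$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:radius}]
(a) For $\lambda=1$ we have $\Sop U=Q^\Pi$ and $\ell\le2H$, so $66D\ell\le1$. Apply Lemma~\ref{lem:stage} with $W=1$ and $\zeta=0$.

(b) Discard the actions that neither distribution uses. Let $d=\pi-\mu$ and $\sigma=\sum_a|\mu(a)+\mathrm i\,d(a)|$. Then
\[
\sigma-1=\sum_a\frac{d(a)^2}{\sqrt{\mu(a)^2+d(a)^2}+\mu(a)}\ge\tfrac25\Delta(\pi,\mu),
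\]
so $\theta=\gamma\sigma-1$ is positive. Choose unit complex numbers $\omega_a$ with $\omega_a(\mu(a)+\mathrm i\,d(a))>0$. Put $\hat\mu=\sum_a\mu(a)\omega_a$ and $\hat d=\sum_ad(a)\omega_a$, so that $\hat\mu+\mathrm i\hat d=\sigma$. The number $z=\mathrm i\gamma\hat d=\gamma\sigma-\gamma\hat\mu$ has real part greater than $\theta$. Therefore
\[
|1-\gamma\hat\mu|=|z-\theta|<|z|=\gamma|\hat d| .
\]

This strict inequality persists when each $\omega_a$ is replaced by a sufficiently close power $\omega^{k_a}$ of a primitive $N$-th root of unity $\omega$. Take the MDP on $\Z_N$ with zero rewards in which action $a$ adds $k_a$ to the state. If $Q_0=\gamma PV_0$, then~\eqref{eq:diff} gives $Q_i=\gamma PV_i$ with $V_{i+1}=\gamma G(P_\pi-P_\mu)V_i$. The function $x\mapsto\omega^x$ is an eigenvector of this real linear map. Its eigenvalue $\gamma\hat d/(1-\gamma\hat\mu)$ has modulus greater than one. So its real or its imaginary part is a $V_0$ with unbounded iterates, and $\|Q_i\|=\gamma\|V_i\|$.
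\qed
\end{proof}

\subsection{Lower bound on the number of rounds}

We now prove Theorem~\ref{thm:lower}. The state carries a long vector of signs, and one of them decides the reward. The vector is permuted from time to time, so the learner must trace the relevant coordinate backwards. Meanwhile the environment tests whether the actions look like those of the target, and erases the vector if they do not. No trajectory of $\mu$ then carries the vector far enough to offer a shortcut.

Let $h=\lfloor H\rfloor\ge2$ and $R=\max\{0,\lfloor H/(5s)\rfloor-1\}$. For (a) it suffices to show $K\ge R$. Fix $\pi\in\Pi_0$ with $\Delta(\pi,\mu)=\Delta_0$.

\subsubsection{The test.}
Let $f_0=(\pi-\mu)/(\pi+\mu)$, a function on $\A$ with values in $[-1,1]$. It satisfies
\[
\E_\pi f_0-\E_\mu f_0=\Delta_0=\E_\pi f_0^2+\E_\mu f_0^2 .
\]
Let $f$ be $f_0$ rounded towards zero to a multiple of $1/h$. A block of $s$ actions \emph{passes} if its sum of $f$ is at least $\vartheta=s(\E_\pi f+\E_\mu f)/2$.

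Suppose $R\ge1$. Then $h\ge10s\ge4/\Delta_0$, so $\E_\pi f-\E_\mu f\ge\Delta_0/2$. Under either distribution $f$ has variance at most $\Delta_0$. By Bernstein's inequality, the probability that a block from $\pi$ fails and the probability that a block from $\mu$ passes are each at most
\begin{equation}\label{eq:test}
\exp\Big(-\frac{(s\Delta_0/4)^2}{2(s\Delta_0+s\Delta_0/6)}\Big)\le e^{-s\Delta_0/40}\le\frac1{100nH}.
\end{equation}

\subsubsection{The MDPs.}
Let $M=100h^2B$. A member of the family is given by functions $F_1,\dots,F_R:\Z_M\to\Z_M$. A state is a triple $(t,c,y)$ made of
\begin{itemize}
\item a time $t\in\{0,\dots,h\}$;
\item a counter $c\in\C$, where $\C$ consists of the multiples of $1/h$ in $[-h,h]$ and a symbol $\dagger$;
\item a vector $y$ of signs indexed by $\Z_M^2$.
\end{itemize}
At time $0$ the only counter is $c=0$, and $y$ is uniform. States at time $h$ are absorbing and pay $(1-\gamma)\indic{c\ne\dagger,\ y[0,0]=1}$. All other rewards are zero.

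For $j=1,\dots,R$, \emph{gate} $j$ is the time $\tau_j=5s(R+1-j)$. Gates are thus numbered backwards in time. From $(t,c,y)$ with $t<h$, action $a$ leads to $(t+1,c',y')$ by the first of these rules that applies.
\begin{enumerate}
\item With probability $1/h$ there is a \emph{reset}, and $(c',y')$ is drawn uniformly.
\item If $c=\dagger$, then $c'=\dagger$ and $y'$ is drawn uniformly.
\item If $s$ does not divide $t+1$, then $c'$ is $c+f(a)$ clipped to $[-h,h]$, and $y'=y$.
\item If $c+f(a)<\vartheta$, then $c'=\dagger$ and $y'$ is drawn uniformly.
\item Otherwise $c'=0$. If $t+1=\tau_j$ for some $j$, then $y'[v,v']=y[v',v+F_j(v')]$ for all $v,v'$. If $t+1$ is not a gate, then $y'=y$.
\end{enumerate}
The map $(v,v')\mapsto(v',v+F_j(v'))$ is a bijection (a Feistel step), so a gate permutes the coordinates. Define the pointers
\begin{equation}\label{eq:pointer}
v_0=v_1=0,\qquad v_{j+1}=v_{j-1}+F_j(v_j)\quad(1\le j\le R).
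\end{equation}
Let $k_t=(v_j,v_{j+1})$, where $j$ is the number of gates later than $t$. Whenever the vector is not redrawn, $y'[k_{t+1}]=y[k_t]$.

\begin{lemma}\label{lem:identify}
Let $R\ge1$. No Q-function has $\err\le1/50$ in two members with different values of $v_{R+1}$.
\end{lemma}

\begin{proof}
The probability and the outcome of a reset do not depend on the counter, the vector or the action. Backward induction on $t$ therefore gives
\[
Q^\Pi((t,c,y),a)=b_t+g_t(c,a)\,\indic{y[k_t]=1},
\]
where $g_t\ge0$, $g_t(\dagger,\cdot)=0$, and neither $b_t$ nor $g_t$ depends on the functions $F_j$. Explicitly, $g_t(c,a)$ is $(\gamma(1-1/h))^{h-t}$ times the largest probability of avoiding $\dagger$ when there are no resets.

Following $\pi$ is allowed, so~\eqref{eq:test} gives
\[
g:=\sum_a\pi(a)g_0(0,a)\ge0.99\,\gamma^h(1-1/h)^h\ge0.99/16 .
\]
At time $0$ we have $\pi Q^\Pi=b_0+g\,\indic{y[k_0]=1}$, with $k_0=(v_R,v_{R+1})$. Two such functions with different $k_0$ are at $L^2$ distance $g/\sqrt2>2/50$. On the other hand, $\err(\hat Q)$ is at least the $L^2$ distance from $\pi\hat Q$ to $\pi Q^\Pi$.
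\qed
\end{proof}

The next lemma is a version of the standard round-elimination argument for pointer chasing~\cite{nw,gm}. We include its proof.

\begin{lemma}\label{lem:chase}
Players $1,\dots,R$ hold independent inputs $X_1,\dots,X_R$, where $X_j$ contains a uniformly random function $F_j$. In each of $R-1$ rounds they all broadcast simultaneously. Each message is a function of the sender's input and of the earlier rounds, and the whole transcript takes at most $2^B$ values. Then a function of the transcript equals $v_{R+1}$ with probability at most $1/M+R\sqrt{B/M}$.
\end{lemma}

\begin{proof}
Let $Z_r$ consist of the first $r$ rounds together with $X_1,\dots,X_r$. It determines $v_0,\dots,v_{r+1}$. The inputs that produce a given transcript form a product set, so $X_{r+1},\dots,X_R$ are independent given $Z_r$. Let $\eta_r$ be the expected total variation distance between the law of $v_{r+2}$ given $Z_r$ and the uniform law. Clearly $\eta_0=0$.

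Let $1\le r\le R-1$, and let $T$ be the message of player $r+1$ in round $r$. Conditional independence has two consequences. First, $F_{r+1}$ has the same law given $Z_r$ as given $(Z_{r-1},T)$. Second, $v_{r+1}$ is independent of $T$ given $Z_{r-1}$.

Let $\phi(v)\in[0,1]$ be the total variation distance from uniform of $F_{r+1}(v)$ given $(Z_{r-1},T)$. By~\eqref{eq:pointer} and these two facts,
\[
\eta_r=\E\,\phi(v_{r+1})\le\eta_{r-1}+\frac1M\sum_v\E\,\phi(v).
\]
The values of $F_{r+1}$ are independent of each other and of $X_1,\dots,X_{r-1}$. Hence their mutual informations satisfy
\[
\sum_vI\big(F_{r+1}(v);Z_{r-1},T\big)\le I(F_{r+1};Z_{r-1},T)\le B\log2 .
\]
Pinsker's and Jensen's inequalities give $\eta_r\le\eta_{r-1}+\sqrt{B/M}$. Finally, a guess based on $Z_{R-1}$ is correct with probability at most $1/M+\eta_{R-1}$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}(a)]
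Suppose $R\ge1$ and $K\le R-1$. Draw $F_1,\dots,F_R$ independently and uniformly. The \emph{record} consists of all actions, counters and reset indicators in the data. It is independent of the $F_j$. It cuts the times $0,\dots,h$ of each trajectory into \emph{segments}, a new one starting whenever $y$ is redrawn. Given the record, the first vectors of the segments are independent and uniform, and they are independent of the $F_j$.

By~\eqref{eq:test}, with probability at least $0.99$ no block of actions $a_{is},\dots,a_{(i+1)s-1}$ before time $h$ passes, in any trajectory. Condition on such a record. A segment cannot contain both $is-1$ and $(i+1)s$, since its counter would be set to $0$ at time $is$ and would then fail the test. So two times in one segment differ by less than $2s$.

Say that a segment \emph{crosses} gate $j$ if it contains $\tau_j-1$ and $\tau_j$. Such a segment lies within $(\tau_j-2s,\tau_j+2s)$. The gates are $5s$ apart and at least $5s$ before time $h$. Consequently:
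\begin{itemize}
\item no segment crosses two gates;
\item a window of $w\le s$ times meets the crossing segments of at most one gate;
\item the segments that determine the rewards cross no gate.
\end{itemize}

Condition also on the learner's randomness and on the vectors of all segments that cross no gate. Let $X_j$ consist of $F_j$ and the first vectors of the segments that cross gate $j$. The $X_j$ are independent, and each fit is a function of at most one of them. The learner is therefore a protocol as in Lemma~\ref{lem:chase}. By Lemma~\ref{lem:identify}, a successful output identifies $v_{R+1}$. The success probability, averaged over the family, is thus at most $0.01+1/M+R\sqrt{B/M}<1/2$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}(b)]
Let $N=M^2$. Because of the resets, under $\mu$ every state at a time $t\ge1$ has probability at least $2^{-N}/(h|\C|)$. Under any policy, each step either permutes the vector in a fixed way or redraws it. So every vector has probability at most $(t+1)2^{-N}$ at time $t$. The state distribution at time $0$ does not depend on the policy. Hence $C\le h(h+1)|\C|/\mu_{\min}=O(H^4/\mu_{\min})$.

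Run Algorithm~\ref{alg} with $D=\Delta_0$ and $J=\lceil2L\log100\rceil$. This gives the stated $K$. By Theorem~\ref{thm:upper}(a), it is enough to carry out every round with error at most $\zeta=1/(2000H)$ in supremum norm.

Call a Q-function \emph{simple} if at each time $t$ it depends on $y$ only through $y[k_t]$. If $U$ and $Q$ are simple, then so is $\R(U,Q)$. In each cell $(t,c,a)$ the regression function is then $\alpha_0+\alpha_1y[k_t]$ for two numbers $\alpha_0,\alpha_1$. Under $\mu$, the vector $y$ is uniform given the cell, and each cell has probability at least $\mu_{\min}/(h|\C|)$.

Use $\lfloor n/K\rfloor$ fresh trajectories in each round, with the label~\eqref{eq:label} started from each time $t\le h$. In each cell, average $Y$ to estimate the intercept, and average $Y\,y[k]$ to estimate the coefficient of each $y[k]$. Discard the coefficients whose estimates have size at most $\zeta/4$. If all averages are within $\zeta/4$ of their means, the result is simple and has error at most $3\zeta/4$. Rounding to $O(\log H)$ bits adds at most $\zeta/4$.

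As long as the earlier rounds have succeeded, \eqref{eq:inner} and~\eqref{eq:outer} bound both tables by $O(H)$, so $|Y|=O(H^2)$. Hoeffding's inequality and a union bound over rounds, cells and coordinates then show that all rounds succeed with probability at least $1/2$, once $n\ge\mathrm{poly}(H/\mu_{\min})\log N$. Here $\log N=O(\log(HB))$.

The fit at time $t$ outputs the selected coordinate (if any), two numbers per cell, and the value of that coordinate in all $n$ trajectories. These determine the labels of the next round. The outputs total $\mathrm{poly}(H/\mu_{\min})(n+\log N)$ bits, which is at most $B$ when $c_0$ is large enough.
\qed
\end{proof}

\section{Examples}

Two examples show how far $D$ can be from $\epsilon$. Both refer to exact rounds.

\medskip\noindent\textbf{Nearby stochastic policies.}
In any MDP with two actions, let $\mu=(\frac12,\frac12)$ and $\pi=(\frac{1+\epsilon}2,\frac{1-\epsilon}2)$. Then $\Delta(\pi,\mu)\le\epsilon^2$. Theorem~\ref{thm:radius} shows that Q$^\pi$(1) converges at rate $2^{-i}$ for $\epsilon\le\sqrt{1-\gamma}/12$. The condition of~\cite{hql} requires $\epsilon<(1-\gamma)/\gamma$. At $\epsilon=\sqrt{1-\gamma}/12$, Retrace needs $\Omega(\sqrt H)$ rounds to halve a constant error (Proposition~\ref{prop:retrace} below), while Q$^\pi$(1) needs $O(\log H)$.

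\medskip\noindent\textbf{Control with a small time step.}
Let $\gamma=1-\delta$. Let the next state be $x+\delta\,b(x,a)+\sqrt\delta\,Z$, rounded to a finite grid, where $Z$ is a standard Gaussian vector. Suppose $|b(x,a)-b(x,a')|\le b_0$. The next-state laws of any two actions have
\[
\mathrm{Hel}^2\le2\big(1-e^{-\delta b_0^2/8}\big)\le\delta b_0^2/4 .
\]
By convexity, $D=\delta b_0^2/2$ is valid for every behavior policy, with $\Pi(x)$ the full simplex. Thus $DH=b_0^2/2$.

Algorithm~\ref{alg} finds $Q^*$ to accuracy $\xi$ in $O((1+b_0^2)\log(2/\delta)\log(1/\xi))$ rounds. Value iteration needs order $1/\delta$ rounds to halve a constant error. If $b_0^2\le1/66$, then Q$^*$(1) itself converges under every fixed behavior policy, whereas the guarantee of~\cite{hql} covers only $\lambda=O(\delta)$.

\section{Related Work}

Table~\ref{tab} summarizes the comparison.

\begin{table}
\centering
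\caption{Rounds needed for policy evaluation to constant accuracy, up to logarithmic factors, for policies that are the same at every state. Here $\Delta=\Delta(\pi,\mu)$ and $\chi^2=\chi^2(\pi\|\mu)$. The least valid $D$ satisfies $D\le\Delta\le\min\{\epsilon,\chi^2\}$.}\label{tab}
\begin{tabular}{l|c|l}
\textbf{Algorithm} & \textbf{Uses $\mu$} & \textbf{Rounds}\\\hline\hline
One-step backups & no & $H$\\
Tree-Backup~\cite{precup} & no & at least $\epsilon H$\\
Retrace~\cite{retrace} & yes & $1+\epsilon H$\\
Multi-step importance sampling~\cite{precup} & yes & at most $1+\chi^2H$\\
Q$^\pi$($\lambda$), as guaranteed in~\cite{hql} & no & $1$ if $\epsilon H\ll1$; $H$ if $\epsilon H\gg1$\\\hline
Algorithm~\ref{alg} & no & at most $1+DH$\\
Any learner, in the worst MDP & yes & at least $\Delta H$\\\hline
\end{tabular}
\end{table}

\subsection{Policy Evaluation}

The radius $\epsilon<(1-\gamma)/\gamma$ of~\cite{hql} reappears in the Taylor expansion of value functions~\cite{taylor} and in distributional Q($\lambda$)~\cite{distq}. Ok et al.~\cite{ok} study truncated forms of the operator. Operator splitting value iteration~\cite{osvi} has the same algebraic form as Q(1), with an approximate model in place of $P^\mu$. Its supremum-norm guarantee requires an $\ell_1$ model error of order $1-\gamma$.

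Tree-Backup and Retrace multiply the trace by a coefficient $c(a)\le\min\{1,\pi(a)/\mu(a)\}$ at each step. The following observation, implicit in~\cite{retrace}, shows that such methods are tied to the $\ell_1$ distance.

\begin{proposition}\label{prop:retrace}
Let $\pi$, $\mu$ and $0\le c\le\min\{1,\pi/\mu\}$ be the same at every state. In every MDP, the operator $Q\mapsto Q+(I-\gamma P^{c\mu})^{-1}(r+\gamma P^\pi Q-Q)$ needs at least $\epsilon H/4$ rounds to halve a constant error.
\end{proposition}

\begin{proof}
We have $\bar c:=\sum_a\mu(a)c(a)\le1-\epsilon/2$. A round multiplies a constant error by $1-\theta$, where $\theta=(1-\gamma)/(1-\gamma\bar c)\le\min\{1,2/(\epsilon H)\}$. The claim follows from $(1-\theta)^k\ge1-k\theta$.
\qed
\end{proof}

Untruncated importance weights over $s$ steps have second moment $(1+\chi^2)^s$. With $n$ trajectories they support backups of length about $\log n/\log(1+\chi^2)$; see~\cite{cd} for sharp results on sample size. This accounts for the factor $\log n$ in Theorem~\ref{thm:lower}. Such weights require $\mu$, and they gain nothing when different actions have similar effects. Rowland et al.~\cite{rowland} prove a tradeoff between the contraction rate, bias and variance of a single update rule. Theorem~\ref{thm:lower} applies to a whole adaptive algorithm.

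\subsection{Control}

Kozuno et al.~\cite{kozuno} show that Q$^*$(1) can oscillate under a fixed behavior policy. They also show that Peng's Q($\lambda$) then converges to a biased limit. The outer loop of Algorithm~\ref{alg} is the multi-step value iteration of~\cite{efroni}, and holding $U$ fixed is the familiar target network~\cite{dqn}. What we add is that the inner problem can be solved from off-policy data in logarithmically many regressions. Theorem~\ref{thm:upper}(b) follows the form of the error bounds in~\cite{ms}.

For diffusions, iterating the corrections corresponds to Picard iteration for a backward stochastic differential equation, which converges by an energy estimate~\cite{pp}. Bender and Denk~\cite{bd} used this to avoid nesting regressions over time steps, so our second example has a precedent there. Lemma~\ref{lem:key} is an energy estimate for arbitrary transition kernels, which need not be absolutely continuous with respect to each other. The norm $[\,\cdot\,]$ is a weighted form of the one in Khas'minskii's lemma~\cite{khas}.

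\subsection{Lower Bounds}

Known lower bounds for off-policy evaluation from trajectories, such as that of Jia et al.~\cite{jia}, show that certain problems need very many samples. Ours concerns problems for which few samples suffice. Golowich et al.~\cite{gmr} and Rohatgi and Foster~\cite{rf} ask whether regression oracles suffice for exploration. We count how many calls must be made in sequence when the data already have good coverage. Pointer chasing is the classical tool for bounds on rounds~\cite{nw,gm}. The new part of our reduction is to place a test of $\pi$ against $\mu$ inside the dynamics, which ties the length of the chain to the distance between the policies.

\section{Conclusion}

Off-policy learning has an inherent maximum backup length, as Harutyunyan et al.\ suggested. Up to logarithmic factors, it is the inverse squared Hellinger distance between the target and behavior transitions. Corrections to the rewards attain it in evaluation and control, with no behavior probabilities.

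Our results concern fitted or synchronous rounds. We do not analyze the asynchronous form with eligibility traces. It also remains open to close the logarithmic gap, and to replace the largest distance over states by an average along trajectories.

\end{document}
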